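# Approximation Schemes for Stochastic Inventory Control with Private Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study capacitated serial and assembly systems in which each stage is run by a manager with private information. The managers have a common objective, the expected total of linear holding and backlogging costs over a finite horizon. Demands, capacities and signals are exogenous. They may be non-stationary and correlated in any way, provided that demands have finite means. We assume that managers know their own capacities, forget nothing, and learn what a supplier knew at the time of a release no later than the goods arrive. Nothing else needs to be shared.

Given an oracle that samples scenarios conditionally on any one manager's information, we construct a randomized policy whose expected cost is at most $1+\epsilon$ times that of the best policy with the same information. Each decision takes expected time $(W/\epsilon)^{O(\rho/\epsilon)}$. Here $W$ is at most three times the product of the number of stages, the number of periods and the ratio of the largest cost rate to the smallest, and $1/\rho$ is the smallest critical fractile. This is a polynomial-time approximation scheme when cost ratios are polynomially bounded and $\rho$ is bounded.

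The dependence of the exponent on $\epsilon$ is optimal up to a constant factor: $W^{\Omega(1/\epsilon)}$ oracle calls are necessary even with one period, two echelons and $\rho\le2$. As a by-product, the matching number of an $m$-vertex bipartite graph of maximum degree $\Delta$ can be estimated within $\epsilon m$ using $(\Delta/\epsilon)^{O(1/\epsilon)}$ queries.

## 1 Introduction

This paper asks whether a supply chain can be controlled almost optimally when its demands are correlated over time and its members do not see the same forecasts. Levi, Pál, Roundy and Shmoys [11] showed that correlation is no obstacle to a worst-case guarantee. For a single location, their dual-balancing policy costs at most twice the optimum. They proposed multi-echelon models as the next challenge.

In their model, each period has one information set, on which all decisions are based. A supply chain usually has many. A retailer sees its customers, a component maker sees its own disruptions, and two suppliers of the same assembler may never communicate. This changes the nature of the problem. A component is useful only if the other components arrive, so each supplier must forecast what the other suppliers forecast, what they forecast about each other, and so on. This regress is present even in a single period, and backward induction does not remove it.

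With shared information, optimal policies for uncapacitated serial and assembly systems were characterized by Clark and Scarf [6] and Rosling [19]. Much less is known with capacities; see Parker and Kapuscinski [17] for two stages. Cost balancing gives a factor of 2 for one capacitated location [12] and constant factors for uncapacitated serial systems [13]. For one location with independent demands, Halman et al. [8] give a fully polynomial approximation scheme. Nested simulation has been used for optimal stopping by Chen and Goldberg [5]. Zhang and Jaillet [25] use it for convex multistage programs, with additive error proportional to the horizon. All of these works have a single stream of information.

Problems with a common objective and private information are called *team problems* [18]. They are intractable in general [16], and allowing actions to serve as signals causes further difficulties [23]. Our assumption on information is a form of the partial nestedness of Ho and Chu [9]. Chen [4] solved a team model of a serial system with delayed information and independent demands. We know of no earlier worst-case guarantee for inventory teams with general private signals.

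Our approach rests on three ideas.

**Unit cost accounting.** We express the cost through yes-or-no decisions about individual units. A unit of demand is on time only if all of the releases it needs are authorized, and a unit of stock is charged if any one of several releases is authorized. Unit decompositions are due to Muharremoglu and Tsitsiklis [15], and our treatment of capacities is related to the forced backlogging of [12]. In our setting the units do not decouple.

**Continuous balancing.** Each unit of stock distributes its holding cost among the units of demand that may be responsible for it, including those in scenarios that its manager cannot rule out. A differential equation balances these charges against backlogging penalties. For bounded $\rho$, it reaches relative error $\epsilon$ in time $O(\epsilon^{-1}\log(W/\epsilon))$. The charges resemble proportional allocation [1], and similar convergence rates are known for primal-dual matching algorithms [2, 21].

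**Exact sampling.** The equation has variables for every scenario, so we cannot integrate it. We design it so that its solution can be sampled exactly by a recursion that branches at a constant rate. Logarithmic time then becomes polynomial work. The recursion combines the trees of Wild and McKean [14, 22] with the pairwise-imitation form of the replicator equation [20]. Related ideas appear in Bernoulli races [7] and in the local simulation of matching algorithms [10].

Together these ideas give a $(1+\epsilon)$-approximation in expected time $(W/\epsilon)^{O(\rho/\epsilon)}$ per decision, under the assumptions of Section 2 (Theorem 4.6). The guarantee is purely multiplicative, and the running time does not depend on the distribution of the demands or signals. We then deduce from a theorem of Behnezhad, Roghani and Rubinstein [3] that an exponent of order $1/\epsilon$ is necessary (Theorem 5.2). The same reduction improves, for bipartite graphs, the exponent $O(1/\epsilon^2)$ of Yoshida, Yamamoto and Ito [24] for estimating the matching number (Corollary 5.3).

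Section 2 formulates the model and Section 3 develops the cost accounting. Section 4 describes and analyzes the policy. Section 5 proves the lower bound, and Section 6 lists limitations and open questions.

## 2 The Decentralized Inventory Control Problem

### 2.1 System Dynamics

There are $T$ periods and $n$ stages. The stages form a tree rooted at stage 1, which serves the customers. Releasing a unit at stage $i$ consumes one unit from each supplier of $i$. A stage without suppliers draws on an unlimited source. Released units become available after a known integer lead time $L_i\ge0$. Let $\bar L_i$ be the sum of the lead times on the path from $i$ to 1, including both ends. Within a period, suppliers act before the stages they supply. Quantities are real until Section 4.4.

Let $X_{i,t}$ be the cumulative release of stage $i$ through period $t$, and let $U_{i,t}\in[0,\infty]$ be its random capacity. Feasibility means that

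$$X_{i,t-1}\le X_{i,t}\le X_{i,t-1}+U_{i,t},\qquad X_{i,t}\le X_{j,t-L_j}\ \text{ for each supplier } j \text{ of } i. \tag{1}$$

The values $X_{i,t}$ for $-\bar L_i\le t\le0$ describe the initial stock. They are known non-negative constants that satisfy (1) with infinite capacities.

Let $D_t$ be the *cumulative* demand through period $t$, and assume that $E[D_T]<\infty$. Shortages are backlogged, so cumulative sales are $S_t=\min\{D_t,X_{1,t-L_1}\}$. The cost is

$$\sum_{t=1}^T\Big(p_t(D_t-S_t)+\sum_{i=1}^n h_{i,t}(X_{i,t-\lambda_i}-S_t)\Big). \tag{2}$$

Here $p_t>0$ is the backlogging penalty, $h_{i,t}>0$ is an echelon holding cost, and $\lambda_i\in\{0,\dots,\bar L_i\}$ specifies when holding charges begin. The choice $\lambda_i=L_i$ is the usual one, while $\lambda_i=\bar L_i$ leaves out pipeline stock. There are no ordering costs.

We scale the costs so that the smallest rate is 1, and put

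$$H_t=\sum_i h_{i,t},\qquad P_t=p_t+H_t,\qquad \rho=\max_t\frac{P_t}{p_t},\qquad W=\sum_t(p_t+2H_t).$$

Thus $\rho\le2$ if backlogging a unit costs at least as much as holding a finished one. Note that $W\ge\max\{3,nT,\rho\}$.

### 2.2 Information

A *scenario* $\omega$ specifies all demands and capacities, and an *information set* $f_{i,t}(\omega)$ for each manager and period. Scenarios lie in a standard Borel space, and their distribution does not depend on the policy.

**Assumption 2.1** *The information set $f_{i,t}$ determines $U_{i,t}$. It also determines $f_{i,t-1}$, and $f_{j,t-L_j}$ for each supplier $j$ of $i$, whenever these periods are positive.*

This allows complete sharing. It also allows demand to be reported upstream late, with noise, or not at all, and it allows suppliers to observe nothing about one another.

A policy chooses $X_{i,t}$ using $f_{i,t}$, the deliveries received by stage $i$, and possibly random numbers. Randomization cannot lower the optimal expected cost. Under a deterministic policy, induction and Assumption 2.1 show that $X_{i,t}$ is a function of $f_{i,t}$.

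We fix a deterministic feasible policy $x$ with finite expected cost, and call this cost $opt$. Our policy will not depend on $x$, so a bound in terms of $opt$ is also a bound against the infimum over all policies.

The distribution is accessed through a *sampling oracle*. Given $(i,t)$ and a value $f$, the oracle returns an independent scenario from the conditional distribution given $f_{i,t}=f$. With shared information, this is ordinary simulation of the future. We charge unit time for an oracle call, an arithmetic operation, or a uniform or exponential random number.

## 3 Unit Cost Accounting

### 3.1 Plans

Only the releases in $V=\{(i,t):1\le t\le T-\bar L_i\}$ can reach a customer within the horizon. We call them *decisions* and let $N=|V|\le W$. We may assume that $N\ge1$.

A *plan* assigns a real target $y_v$ to each decision $v$ and is subject to no constraints. For the initial pairs $v=(i,t)$ with $t\le0$, we always put $y_v=X_{i,t}$. A plan is executed by the rule

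$$X_{i,t}=\min\Big\{\max\{X_{i,t-1},y_{i,t}\},\ X_{i,t-1}+U_{i,t},\ \min_{j\text{ supplies }i}X_{j,t-L_j}\Big\} \tag{3}$$

for $(i,t)\in V$. Nothing is released in later periods.

Form a network on the decisions and initial pairs. It has an arc of length $U_{i,t}$ from $(i,t-1)$ to $(i,t)$, and an arc of length 0 from $(j,t-L_j)$ to $(i,t)$ whenever $j$ supplies $i$. Let $\mathrm{dist}(v,t)\in[0,\infty]$ be the distance from $v$ to $(1,t-L_1)$. Taking extrema over nodes of this network, define

$$S_t(y)=\min\Big\{D_t,\ \min_v\big(y_v+\mathrm{dist}(v,t)\big)\Big\},\qquad G_{i,t}(y)=\max_{t'\le t-\lambda_i}y_{i,t'},$$

$$F(y)=\sum_t\Big(p_t\big(D_t-S_t(y)\big)+\sum_i h_{i,t}\big(G_{i,t}(y)-S_t(y)\big)\Big).$$

For a decision $v=(i,t')$, write $t(v)=t'+\bar L_i$.

**Lemma 3.1** *The following hold in every scenario.*

*(i) Rule (3) is feasible and costs at most $F(y)$. Moreover, $F(x)$ is at most the cost of $x$.*

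*(ii) Every term of $F$ is non-negative, and $|y_v-D_{t(v)}|\le F(y)$ for each $v\in V$.*

*(iii) $|F(y)-F(y')|\le W\max_v|y_v-y'_v|$.*

**Proof:** By induction, each entry of the minimum in (3) is at least $X_{i,t-1}$, which gives feasibility. Induction also shows that $X_{i,t-\lambda_i}\le G_{i,t}(y)$ and that sales are at least $S_t(y)$. The cost (2) increases with the former quantities and decreases with sales. For the feasible policy $x$, summing (1) along paths shows that $S_t(x)$ equals its sales, and $G_{i,t}(x)$ is at most its cumulative release. This proves (i).

The node $(i,t-\bar L_i)$ has distance 0 to $(1,t-L_1)$, so

$$S_t(y)\le y_{i,t-\bar L_i}\le G_{i,t}(y). \tag{4}$$

Since $S_t(y)\le D_t$ and all rates are at least 1, this gives (ii). Finally, $S_t$ and $G_{i,t}$ are 1-Lipschitz in the maximum norm, which gives (iii). ■

### 3.2 Upper and Lower Bounds on the Targets

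Demands may be unbounded, so each manager first finds an interval in which to look for a target. Fix $\epsilon\in(0,1]$, and let

$$\alpha=\epsilon/50,\qquad K=\lceil\rho/\alpha\rceil,\qquad k=\lceil W^2/\alpha\rceil .$$

For $v=(i,t')\in V$, define

$$m_v(y)=\min_{t\ge t'+\lambda_i}S_t(y),\qquad M_v=\max_t\big(D_t-\mathrm{dist}(v,t)\big).$$

Start with $\ell^0_v=+\infty$. To compute $\ell^j_v$ from $f_v$, first compute $\ell_v^{j-1}$. Then draw $k$ scenarios given $f_v$. In each of them, compute the whole plan $\ell^{j-1}$ recursively with fresh samples, and evaluate $m_v(\ell^{j-1})$. Let $\ell^j_v$ be the minimum of $\ell_v^{j-1}$ and these $k$ values.

Put $\underline y_v=\ell^K_v$. Let $\bar y_v$ be the maximum of $\underline y_v$ and the values of $M_v$ in $k$ further scenarios drawn given $f_v$. The whole computation takes time $(W/\epsilon)^{O(\rho/\epsilon)}$.

**Lemma 3.2** *There is a plan $y^\circ$ with $\underline y\le y^\circ\le\bar y$ and $E[F(y^\circ)]\le(1+4\alpha)\,opt$, in which $y^\circ_v$ is a function of $(f_v,\ell^1_v,\dots,\ell^K_v,\bar y_v)$. Moreover, for each $v\in V$,*

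$$E[\bar y_v-\underline y_v]\le(4kN)^K\,opt,\qquad E[\bar y_v-S_{t(v)}(\bar y)]\le(k+4)\,opt. \tag{5}$$

**Proof:** If $Y_0,\dots,Y_k$ are independent and identically distributed and $q$ is a constant, then

$$E\Big[\big(\min_{l\ge1}Y_l-\max\{q,Y_0\}\big)^+\Big]\le E[(Y_0-q)^+]/k. \tag{6}$$

Indeed, at a level $u>q$ with $\Pr(Y_0>u)=\gamma$, the two sides have integrands $\gamma^k(1-\gamma)$ and $\gamma/k$.

Let $y^j=\max\{x,\ell^j\}$ coordinatewise, and let

$$E_j=\sum_{v\in V}\big(\ell^j_v-\max\{x_v,m_v(\ell^{j-1})\}\big)^+ .$$

Given $f_v$, the actual value of $m_v(\ell^{j-1})$ and its $k$ simulated values are independent and identically distributed. Also $m_v\le D_{t(v)}$. Hence (6) and Lemma 3.1(ii) give $E[E_j]\le N\,opt/k$.

By the definition of $m_v$,

$$G_{i,t}(y^j)\le\max\{G_{i,t}(x),S_t(y^{j-1})\}+E_j.$$

Since $S_t(y^{j-1})\ge S_t(y^j)\ge S_t(x)$, it follows that

$$F(y^j)\le F(x)+\sum_tH_t\big(S_t(y^{j-1})-S_t(y^j)\big)+WE_j.$$

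Over $j=1,\dots,K$, the middle terms sum to at most $\sum_tH_t(D_t-S_t(x))\le\rho F(x)$. Therefore some fixed $j$ satisfies $E[F(y^j)]\le(1+2\alpha)\,opt$.

Put $y^\circ=\min\{y^j,\bar y\}$. This truncation increases no $G_{i,t}$, and it decreases each $S_t$ by at most $\sum_v(\min\{y^j_v,M_v\}-\bar y_v)^+$. Apply (6) with signs reversed, conditionally on $f_v$ and $y^j_v$. Because $M_v\ge D_{t(v)}$, each summand has mean at most $E[(y^j_v-M_v)^+]/k\le E[F(y^j)]/k$. Thus

$$E[F(y^\circ)]\le(1+\alpha)(1+2\alpha)\,opt\le(1+4\alpha)\,opt.$$

It remains to prove (5). Both $M_v-x_v$ and $m_v(\ell^0)-x_v$ are at most $F(x)$, so $E[(\bar y_v-x_v)^+]\le(k+1)\,opt$. Let $w_j=\max_vE[(x_v-\ell^j_v)^+]$. Since

$$x_v-m_v(\ell^{j-1})\le F(x)+\sum_{v'}(x_{v'}-\ell^{j-1}_{v'})^+,$$

we have $w_0=0$ and $w_j\le w_{j-1}+k(opt+Nw_{j-1})$. Hence $w_K\le(3kN)^Kopt$, which gives the first bound. The second follows from

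$$\bar y_v-S_{t(v)}(\bar y)\le(\bar y_v-x_v)+(x_v-D_{t(v)})+(D_{t(v)}-S_{t(v)}(y^\circ)).\qquad ■$$

From now on we regard $\ell^1_v,\dots,\ell_v^K,\bar y_v$ as part of the scenario and of $f_v$. Given the original scenario, these records are independent across decisions, and the distribution of each depends only on that decision's original information. To sample given the enlarged $f_v$, we therefore call the original oracle and generate the records of the other decisions. This takes time $(W/\epsilon)^{O(\rho/\epsilon)}$. Assumption 2.1 is not needed again.

### 3.3 Units

We use three kinds of units. In each, $u$ is a real serial number.

1. A *supply unit* is a triple $\xi=(v,f,u)$, where $f$ is a value of $f_v$ and $\underline y_v<u\le\bar y_v$.

2. A *demand unit* is a triple $c=(\omega,t,u)$ with $S_t(\underline y)<u\le S_t(\bar y)$. It *needs* each triple $(v,f_v(\omega),u-\mathrm{dist}(v,t))$ that is a supply unit.

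3. A *stock unit* is a tuple $e=(\omega,i,t,u)$ with $S_t(\underline y)<u\le G_{i,t}(\bar y)$. It is *forced* if $u\le G_{i,t}(\underline y)$. Otherwise it is *triggered* by each supply unit $(v,f_v(\omega),u)$ with $v=(i,t')$ and $t'\le t-\lambda_i$.

The *owner* $o(e)$ of a stock unit is $(\omega,t,u)$ if this is a demand unit, and is the symbol $\emptyset$ otherwise. By (4), every demand unit owns exactly $n$ stock units.

Units inherit the rates $p_c,H_c,P_c,h_e$ of their period and stage. An integral over units means an expectation over the scenario or information set, a sum over the discrete indices, and a Lebesgue integral over $u$. By Lemma 3.2, all three measures are finite.

For a non-negative function $z$ on supply units, let $s_c(z)$ be the minimum of $z_\xi$ over the units needed by $c$, and put $s_\emptyset=0$. Let $g_e(z)=1$ if $e$ is forced. Otherwise let $g_e(z)$ be the maximum of $z_\xi$ over the units that trigger $e$. With $C_0=E[\sum_tp_t(D_t-S_t(\bar y))]\ge0$, define

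$$J(z)=C_0+\int p_c\big(1-s_c(z)\big)\,dc+\int h_e\big(g_e(z)-s_{o(e)}(z)\big)\,de.$$

**Lemma 3.3** *If $0\le z\le1$, then the plan $y_v=\underline y_v+\int z_{(v,f_v,u)}\,du$ satisfies $E[F(y)]\le J(z)$. Equality holds if $z_{(v,f_v,u)}=1(u\le y_v)$.*

**Proof:** Fix a scenario and a period. For each decision $v$, the demand units with $u\le\underline y_v+\mathrm{dist}(v,t)$ have total length at most $\underline y_v+\mathrm{dist}(v,t)-S_t(\underline y)$. The other demand units need distinct supply units of $v$, so they contribute at most $y_v-\underline y_v$ to $\int s_c\,du$. Thus $S_t(\underline y)+\int s_c\,du$ is at most $y_v+\mathrm{dist}(v,t)$. It is also at most $S_t(\bar y)$, and hence at most $S_t(y)$.

Similarly, every target in the maximum defining $G_{i,t}(y)$ is at most $G_{i,t}(\underline y)$ plus the integral of $g_e$ over the unforced units. Therefore $G_{i,t}(y)\le S_t(\underline y)+\int g_e\,du$. Substituting both bounds into $F$ proves the inequality. In the indicator case, $s_c=1(u\le S_t(y))$ and $g_e=1(u\le G_{i,t}(y))$, so both bounds are equalities. ■

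## 4 The Continuous-Balancing Policy

We use the parameters

$$\delta=\alpha/W,\qquad \eta=\alpha/\rho,\qquad \Lambda=6\log(W/\alpha),\qquad \tau=\Lambda/\eta .$$

### 4.1 The Algorithm

**Initial charges.** For a supply unit $\xi=(v,f,u)$, define a distribution $\mu^0_\xi$ as follows. Draw $\omega$ given $f_v=f$, and draw a uniform period $t$. Return $(\omega,t,u+\mathrm{dist}(v,t))$ if it is a demand unit, and return $\emptyset$ otherwise.

Each stock unit $e$ has a distribution $\pi^0_e$ on the demand units and two symbols $\emptyset$ and $*$. With probability $1-\delta$, it returns the default $o(e)$. With the remaining probability it acts as follows:

- If $e$ is forced, it returns $*$.
- Otherwise it chooses $v\in V$ uniformly. If a supply unit $\xi$ of $v$ triggers $e$, it draws from $\mu^0_\xi$, and returns the result if that is a demand unit. In all other cases it returns the default.

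We also need these charges as seen from a demand unit $c$. Define a finite measure $\nu^0_c$ on stock units as the sum of two parts:

- Each $e$ owned by $c$ receives mass $h_e$ times the probability that $\pi^0_e$ returns the default.
- For each supply unit $\xi=(v,f,u')$ needed by $c$, with $v$ at stage $i$, and for each period $t'$, take mass $\delta h_{i,t'}/(NT)$. Draw $\omega'$ given $f_v=f$. Place the mass on $(\omega',i,t',u')$ if this is a stock unit triggered by $\xi$, and discard it otherwise.

Two scenarios drawn independently given $f_v$ are exchangeable, and translation preserves Lebesgue measure. Hence, on pairs of stock and demand units,

$$h_e\,de\,\pi^0_e(dc)=dc\,\nu^0_c(de). \tag{7}$$

The total mass of $\nu^0_c$ lies between $(1-\delta)H_c$ and $H_c+\alpha$. Writing this mass as $\theta_cP_c$, we have

$$\theta_c\ge1/(2W),\qquad (1-\theta_c)P_c\ge(1-\alpha)p_c. \tag{8}$$

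**Balancing.** Let $r\in[0,\tau]$ be an artificial time, and let a prime on a function denote its derivative in $r$. Each demand unit has a *priority* $\phi_c(r)$ and an *accumulated imbalance* $\chi_c(r)$, both initially 0. Put $\phi_\emptyset=0$ and $\phi_*=r$. Stock units shift their charges toward high priorities:

$$Z_e=E_{\pi^0_e}[\exp\phi],\qquad \pi_e(dc)=\frac{\exp(\phi_c)}{Z_e}\,\pi^0_e(dc).$$

The holding cost charged to $c$, the part of $P_c$ set against it, and their relative imbalance are

$$a_c=\exp(\phi_c)\int\frac{\nu^0_c(de)}{Z_e},\qquad b_c=\frac{P_c\theta_c\exp(r-\phi_c)}{1-\theta_c+\theta_c\exp(r-\phi_c)},\qquad d_c=\frac{a_c-b_c}{a_c+b_c}.$$

Initially $a_c=b_c$. With $\sigma_c=2/(1+\exp\chi_c)$, the balancing equations are

$$\phi_c'=\sigma_c(1-d_c),\qquad \chi_c'=2b_cd_c/P_c. \tag{9}$$

The right-hand sides are bounded. They are Lipschitz in the supremum norm, because $\log a_c$ and $\log b_c$ are, and $d_c=\tanh(\frac12\log(a_c/b_c))$. Thus (9) has a unique solution in the space of bounded measurable functions. It satisfies $0\le\phi'_c\le4$.

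**Targets.** At time $\tau$, define

$$z_\xi=\frac1\tau\log E_{\mu^0_\xi}[\exp\phi(\tau)],\qquad R(z)=\min\Big\{1,\frac{(z-\alpha)^+}{1-4\alpha}\Big\},$$

$$y^B_v=\underline y_v+\int R(z_{(v,f_v,u)})\,du.$$

Under the *continuous-balancing policy*, the manager of decision $v$ estimates $y^B_v$ as described in Section 4.3, and uses the estimate in rule (3).

### 4.2 Analysis

Let $s^\circ_c,g^\circ_e\in\{0,1\}$ correspond to the plan $y^\circ$ of Lemma 3.2, and put $\Gamma=E[F(y^\circ)]-C_0$. By Lemma 3.3 and the inequality $g^\circ_e\ge s^\circ_{o(e)}$,

$$\int P_c(1-s^\circ_c)\,dc+\int h_eg^\circ_e\,de=\Gamma+\int H_c\,dc,\qquad \int P_c(1-s^\circ_c)\,dc\le\rho\Gamma. \tag{10}$$

We bound the following potential from both sides:

$$\Phi(r)=\int h_e\log Z_e\,de+\int P_c\log\big(1-\theta_c+\theta_c\exp(r-\phi_c)\big)\,dc.$$

**Lemma 4.1** $\ \Phi(\tau)\le\tau\int H_c\,dc+(\tau+2\rho)\Gamma$.

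**Proof:** The measures are finite and the derivatives are bounded, so we may differentiate under the integrals. Using (7) and $(a_c-b_c)(1-d_c)=2b_cd_c$, we get

$$\begin{aligned}\Phi'&=\int\big(a_c\phi'_c+b_c(1-\phi_c')\big)\,dc+\int h_e\pi_e(*)\,de\\&=\int\big(b_c+2b_cd_c\sigma_c\big)\,dc+\int h_e\pi_e(*)\,de.\end{aligned}$$

We first replace $\sigma_c$ by $s^\circ_c$. By (9), the error accumulated at $c$ is

$$\int_0^\tau2b_cd_c(\sigma_c-s^\circ_c)\,dr=P_c\int_0^{\chi_c(\tau)}\Big(\frac2{1+\exp q}-s^\circ_c\Big)\,dq.$$

This is at most 0 if $s^\circ_c=1$, and at most $2P_c\log2$ if $s^\circ_c=0$. By (10), the total error is at most $2\rho\Gamma$.

Next, $a_c-b_c-2b_cd_c=(a_c-b_c)d_c\ge0$ and $b_c\le P_c$. Therefore

$$b_c+2b_cd_cs^\circ_c\le P_c(1-s^\circ_c)+a_cs^\circ_c.$$

Put $s^\circ_*=1$. Then (7) gives

$$\int a_cs^\circ_c\,dc+\int h_e\pi_e(*)\,de=\int h_eE_{\pi_e}[s^\circ]\,de\le\int h_eg^\circ_e\,de.$$

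To see the inequality, suppose that $e$ charges something with $s^\circ=1$. There are three cases. The unit $e$ is forced, or its owner is served under $y^\circ$, or a served demand unit needs a supply unit that triggers $e$. In the last case $y^\circ_v$ is the same in both scenarios, since it is a function of $f_v$. So $g^\circ_e=1$ in every case.

Integrating over $r$, and using $\Phi(0)=0$ and (10), proves the lemma. ■

Write $\bar\phi_c=\phi_c(\tau)/\tau$, with $\bar\phi_\emptyset=0$, and define

$$I=\int p_c(1-\bar\phi_c-\eta)^+\,dc+\int h_e\big(g_e(z)-\bar\phi_{o(e)}-\eta\big)^+\,de.$$

**Lemma 4.2** $\ I\le\frac{1+\alpha}{1-\alpha}\,\Gamma$. *In particular,* $I\le2\,opt$.

**Proof:** Evaluate all priorities at time $\tau$, and let

$$Q_c(q)=P_c\log(1-\theta_c+\theta_c\exp q)-P_c\theta_cq.$$

Applying (7) to $\int P_c\theta_c(\tau-\phi_c)\,dc$ gives the identity

$$\Phi(\tau)=\int h_e\big(\log Z_e-E_{\pi^0_e}[\phi]\big)\,de+\int Q_c(\tau-\phi_c)\,dc+\tau\int h_e\big(1-\pi^0_e(\emptyset)\big)\,de.$$

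A stock unit owned by a demand unit never charges $\emptyset$. The last term is therefore at least $\tau\int H_c\,dc$. The first two integrands are non-negative by Jensen's inequality. We now sharpen these two bounds.

We have $Q_c(q)\ge P_c(1-\theta_c)q-P_c\log(1/\theta_c)$. By (8),

$$\frac{\log(1/\theta_c)}{1-\theta_c}\le1+\log(1/\theta_c)\le\Lambda.$$

Hence $Q_c(q)\ge(1-\alpha)p_c(q-\Lambda)^+$.

For a stock unit, write $\pi^0_e$ as a point mass of weight $1-\delta$ at $o(e)$ plus $\delta$ times a distribution. By Jensen's inequality, the mean of $\phi$ under that distribution is at most $\log(Z_e/\delta)$. Since $\delta\log(1/\delta)\le1-\delta$,

$$\log Z_e-E_{\pi^0_e}[\phi]\ge(1-\delta)\big(\log Z_e-\phi_{o(e)}-1\big).$$

If $e$ is forced, then $Z_e\ge\delta\exp\tau$. If $\xi$ triggers $e$, then $\phi\ge0$ gives $Z_e-1\ge(\delta/N)(\exp(\tau z_\xi)-1)$. In either case, $\log Z_e\ge\tau g_e(z)-\log(N/\delta)$. As $1+\log(N/\delta)\le\Lambda$, we conclude that

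$$\log Z_e-E_{\pi^0_e}[\phi]\ge(1-\alpha)\big(\tau g_e(z)-\phi_{o(e)}-\Lambda\big)^+.$$

Together these bounds give $\Phi(\tau)\ge\tau\int H_c\,dc+(1-\alpha)\tau I$. The claim follows from Lemma 4.1, because $2\rho/\tau\le\alpha$. ■

The quantity $I$ ignores an error of $\eta$ at every unit, and the total measure of the units can be far larger than $opt$. The flat parts of $R$ are chosen to absorb these errors.

**Lemma 4.3** $\ E[F(y^B)]\le(1+13\alpha)\,opt$.

**Proof:** Call a demand unit $c$ *exceptional for* $\xi$ if it needs $\xi$ and $\bar\phi_c>z_\xi+\eta$. By Markov's inequality, such units have $\mu^0_\xi$-probability at most $\exp(-\Lambda)$. Let $\Xi$ be the set of supply units with $z_\xi<1-3\alpha$, and let $|\Xi|$ be its measure. Call $c$ *bad* if it is exceptional for some $\xi\in\Xi$. The bad units have measure at most $T\exp(-\Lambda)|\Xi|$.

We first bound $|\Xi|$. For $\xi=(v,f,u)\in\Xi$, draw $\omega$ given $f_v=f$. By (4), either $u>S_{t(v)}(\bar y)$, or $c=(\omega,t(v),u)$ is a demand unit that needs $\xi$. The probability that $c$ is exceptional for $\xi$ is at most $T\exp(-\Lambda)\le1/2$. If $c$ is a demand unit and is not exceptional, then $1-\bar\phi_c-\eta\ge\alpha$. Demand units with this property have measure at most $I/\alpha$, and each needs at most $N$ supply units. Using (5),

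$$\tfrac12|\Xi|\le N(k+4)\,opt+NI/\alpha\le2W^3\,opt/\alpha.$$

By the choice of $\Lambda$, the integral of $P_c$ over the bad units is at most $\alpha\,opt$.

If $c$ is not bad, then $s_c(R\circ z)\ge R(\bar\phi_c-\eta)$. Also $g_e(R\circ z)=R(g_e(z))$ for every $e$. Hence

$$J(R\circ z)\le C_0+\alpha\,opt+\int p_c\big(1-R(\bar\phi_c-\eta)\big)\,dc+\int h_e\big(R(g_e(z))-R(\bar\phi_{o(e)}-\eta)\big)\,de.$$

In the last integral, we use

$$R(g_e(z))\le R(\bar\phi_{o(e)}+\eta)+\frac{(g_e(z)-\bar\phi_{o(e)}-\eta)^+}{1-4\alpha}.$$

The fraction gives the second integral of $I$, divided by $1-4\alpha$. If $o(e)=\emptyset$, nothing else remains, because $R(\eta)=R(-\eta)=0$. For a demand unit $c$ and the stock units that it owns, what remains is

$$p_c\big(1-R(\bar\phi_c-\eta)\big)+H_c\big(R(\bar\phi_c+\eta)-R(\bar\phi_c-\eta)\big).$$

This vanishes if $\bar\phi_c-\eta\ge1-3\alpha$. Otherwise, since $P_c\eta\le\alpha p_c$, it is at most

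$$\frac{p_c(1-3\alpha-\bar\phi_c+\eta)+2H_c\eta}{1-4\alpha}\le\frac{p_c(1-\bar\phi_c-\eta)}{1-4\alpha}.$$

Thus $J(R\circ z)\le C_0+\alpha\,opt+I/(1-4\alpha)$. Lemmas 3.2, 3.3 and 4.2 now give

$$E[F(y^B)]\le\Big(\frac{(1+\alpha)(1+4\alpha)}{(1-\alpha)(1-4\alpha)}+\alpha\Big)\,opt\le(1+13\alpha)\,opt,$$

where the last step uses $\alpha\le1/50$. ■

### 4.3 Exact Sampling

It remains to compute the targets without solving (9). Consider a family of probability distributions of the form

$$\mu_r(dq)\ \propto\ \mu_0(dq)\exp\Big(\int_0^r\psi(q,\tilde r)\,d\tilde r\Big),$$

where each member has its own *rate* $\psi$, continuous in $r$. Call the family *$(B,C)$-closed* if every value $\psi(q,r)$ has an unbiased estimate in $[-B,B]$ that is computed from at most $C$ fresh samples of members at the same time $r$. These members may be chosen adaptively.

**Lemma 4.4** *A member of a $(B,C)$-closed family can be sampled exactly at time $r$, given samplers for time 0. The expected number of recursive calls is at most $2\exp(2B(2C+1)r)$.*

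**Proof:** Define a *duel* at time $r$ as follows. Draw $q_1,q_2$ independently from $\mu_r$, and obtain estimates $\hat\psi_1,\hat\psi_2$ of their rates. Return $q_1$ with probability $\frac12+(\hat\psi_1-\hat\psi_2)/(4B)$, and return $q_2$ otherwise. The result has distribution

$$\tilde\mu_r(dq)=\mu_r(dq)\Big(1+\frac{\psi(q,r)-E_{\mu_r}[\psi]}{2B}\Big).$$

Hence $\mu_r'=2B(\tilde\mu_r-\mu_r)$, or equivalently

$$\mu_r=\exp(-2Br)\,\mu_0+\int_0^r2B\exp(-2B\zeta)\,\tilde\mu_{r-\zeta}\,d\zeta. \tag{11}$$

To sample $\mu_r$, draw an exponential variable $\zeta$ of rate $2B$. If $\zeta\ge r$, sample $\mu_0$. Otherwise hold a duel at time $r-\zeta$, and obtain its at most $2C+2$ samples recursively.

The recursion is dominated by a branching process in which each particle splits into $2C+2$ particles at rate $2B$. The expected population after time $r$ is $\exp(2B(2C+1)r)$, and the number of calls is at most twice the population. In particular, the recursion terminates almost surely.

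If all calls at depth $j$ are replaced by exact samples, then (11) and induction show that the output is exact. The probability of reaching depth $j$ tends to 0 as $j\to\infty$. So the unmodified recursion is exact as well. ■

**Lemma 4.5** *From any value of $f_v$, an estimate $\hat y_v$ can be computed in expected time $(W/\epsilon)^{O(\rho/\epsilon)}$. Averaged also over $f_v$, it satisfies $E|\hat y_v-y^B_v|\le\alpha\,opt/(WN)$.*

**Proof:** Our family contains the distributions

$$\pi_e,\qquad \mu_\xi\propto\exp(\phi)\,\mu^0_\xi,\qquad \nu_c(de)\propto Z_e^{-1}\,\nu^0_c(de).$$

For each demand unit, it also contains three coins with probabilities of heads

$$\sigma_c/2,\qquad b_c/P_c,\qquad b_c/(a_c+b_c).$$

For a coin, we take the rate of tails to be 0. The rate of heads is then the derivative of the log-odds.

The third coin gives an estimate of $d_c=1-2b_c/(a_c+b_c)$. The first and third give an estimate in $\{0,4\}$ of

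$$\phi'_c=4\cdot\frac{\sigma_c}2\cdot\frac{b_c}{a_c+b_c}.$$

The rate of $\pi_e$ and of $\mu_\xi$ is $\phi'$. The rate of $\nu_c$ at $e$ is $-E_{\pi_e}[\phi']$. The rates of the three coins are, respectively,

$$-2\frac{b_c}{P_c}d_c,\qquad 1-\phi_c',\qquad \Big(1-\frac{b_c}{P_c}\Big)(1-\phi'_c)-\phi'_c+E_{e\sim\nu_c}E_{\pi_e}[\phi'].$$

We estimate products by independent samples, and each expectation by one draw. This shows that the family is $(11,9)$-closed.

At time 0, the first and third coins are fair, and $\pi^0_e$ and $\mu^0_\xi$ are sampled from their definitions. The definition of $\nu^0_c$ lists experiments with weights $h_e$ and $\delta h_{i,t'}/(NT)$, each of which returns a stock unit or fails. These weights sum to at most $P_c$. Choose an experiment with probability equal to its weight divided by $P_c$, and fail if none is chosen. This trial succeeds with probability $\theta_c$, so it supplies the second coin. Repeating it until success samples $\nu_c$ at time 0, using at most $2W$ trials in expectation by (8).

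By Lemma 4.4, we can therefore sample any member at any time $r\le\tau$. The expected cost, including that of the enlarged oracle, is $\exp(O(\tau))\,(W/\epsilon)^{O(\rho/\epsilon)}=(W/\epsilon)^{O(\rho/\epsilon)}$.

Now

$$z_\xi=\frac1\tau\int_0^\tau E_{\mu_\xi}[\phi']\,dr,$$

so a uniform choice of $r$ gives an unbiased estimate of $z_\xi$ in $[0,4]$. Draw $m$ uniform levels in $(\underline y_v,\bar y_v]$. At each level, average $m$ such estimates and apply $R$. Let $\hat y_v$ be $\underline y_v$ plus $\bar y_v-\underline y_v$ times the average of the results. If the interval is empty, let $\hat y_v=\underline y_v$.

Since $R$ is 2-Lipschitz, the conditional mean absolute error is at most $5(\bar y_v-\underline y_v)/\sqrt m$. By (5), it suffices to take $m=\lceil(5WN(4kN)^K/\alpha)^2\rceil$, which is $(W/\epsilon)^{O(\rho/\epsilon)}$. ■

Lemmas 3.1, 4.3 and 4.5 bound the expected cost of the policy by $(1+14\alpha)\,opt$. This proves our main result.

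**Theorem 4.6** *Consider a capacitated assembly system as in Section 2, with positive cost rates, finite mean demands, exogenous information satisfying Assumption 2.1, and a sampling oracle. For every $\epsilon\in(0,1]$, the continuous-balancing policy is feasible, and its expected cost is at most $1+\epsilon$ times the optimal expected cost under the same information. Each target is computed from its manager's information and private random numbers, using $(W/\epsilon)^{O(\rho/\epsilon)}$ oracle calls and operations in expectation.*

### 4.4 Integer-Valued Demands

Suppose that demands, finite capacities and initial stocks are integers. Let the managers agree in advance on one uniform random number $\Theta\in[0,1)$, and use the targets $\lfloor\hat y_v+\Theta\rfloor$. Rule (3) then makes integer releases.

The map $q\mapsto\lfloor q+\Theta\rfloor$ commutes with minima, maxima and integer shifts, and its mean is $q$. So the rounding preserves the expectations of $S_t$, $G_{i,t}$ and $F$. Theorem 4.6 therefore holds for integer releases with this one shared random number.

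## 5 A Lower Bound

A *scheme* is an algorithm that computes each manager's decisions from the network, the costs, that manager's observations, and the oracle. It may use shared randomness. We show that a scheme can estimate the matching number of a graph given by adjacency-list queries.

**Lemma 5.1** *For each $\Delta\ge2$ and $\epsilon\in(0,1]$, there is an uncapacitated two-echelon network with $T=1$, $\rho\le2$ and $W=\Theta(\Delta^2/\epsilon^2)$ that has the following property. Suppose that a scheme is $(1+\epsilon)$-optimal on this network for all distributions with demand in $\{0,1\}$ that satisfy Assumption 2.1. Suppose also that it makes at most $Q\ge1$ expected oracle calls at every information set. Then $O(Q\Delta^3/\epsilon^2)$ queries suffice to estimate the matching number of any $m$-vertex bipartite graph of maximum degree $\Delta$ within $O(\epsilon m)$, with probability at least $2/3$.*

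**Proof:** The network consists of an assembler and $q=\lceil\Delta^2/\epsilon\rceil$ suppliers. It starts empty and has zero lead times. All holding rates are 1, so $H=q+1$. The penalty is $p=\lceil H/\epsilon\rceil$.

Take the bipartite double cover of the given graph. It has known sides $A$ and $B$ of size $m$, and its matching number is twice the original one. Assign each vertex of $B$ to a uniformly random supplier, generating the assignments as they are needed. If two neighbors of $a\in A$ have the same supplier, delete all edges at $a$. The expected number of affected vertices is at most $\epsilon m/2$. With probability at least 0.9, the new matching number $\kappa$ is therefore within $5\epsilon m$ of that of the double cover.

The scenarios are the vertices of the new graph. Put $\beta=1/(m(1+p))$. A vertex of $A$ has probability $\beta$ and demand 1. A vertex of $B$ has probability $p\beta$ and demand 0. The supplier assigned to $b\in B$ receives the same signal $[b]$ in scenario $b$ and in every scenario adjacent to $b$. In all other cases a supplier observes the scenario. The assembler always observes the scenario, so Assumption 2.1 holds. Each oracle call can be answered with $O(\Delta^2)$ graph queries.

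By König's theorem, there is a vertex cover of size $\kappa$. Let a supplier who sees $[b]$ release one unit exactly when $b$ is in the cover. Let a supplier who sees the scenario release its demand, and let the assembler meet the demand if possible. Only scenarios in the cover incur a cost, which is 1 in $B$ and at most $p+H$ in $A$. The optimal expected cost is thus at most $(1+\epsilon)p\beta\kappa$.

Now run the scheme. Let $Y_b$ be the release on signal $[b]$, truncated at 1. In scenario $a$, let $Y_a$ be the maximum of $1-Y_b$ over the neighbors of $a$, or 0 if it has none. The means of these variables form a fractional vertex cover. The cost is at least $Y_b$ in scenario $b$, and at least $pY_a$ in scenario $a$. Hence

$$\kappa\le\sum_{w\in A\cup B}E[Y_w]\le(1+\epsilon)^2\kappa\le\kappa+3\epsilon m.$$

Sampling $O(1/\epsilon^2)$ vertices, with an independent run for each, estimates this sum within $\epsilon m$ with probability at least 0.9. Each sample requires at most $\Delta$ supplier decisions. Stopping after ten times the bound on the expected number of queries adds at most 0.1 to the failure probability. ■

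We use the following result of Behnezhad, Roghani and Rubinstein [3, Theorem 2]. Let $\gamma\le0.01$ and $\log^4m\le\Delta\le m^\gamma$. Suppose that a randomized algorithm, on $m$-vertex bipartite graphs of maximum degree $\Delta$, returns with probability at least 0.51 a number between the matching number minus $\gamma m$ and the matching number. Then it makes $\Delta^{\Omega(1/\gamma)}$ adjacency-list queries in the worst case.

Take $\gamma$ to be a suitable constant multiple of $\epsilon$, and shift the estimate of Lemma 5.1 downward to make its error one-sided. Let $m$ be large and $\Delta=\lfloor m^\gamma\rfloor\ge1/\epsilon$. Then $Q\Delta^5\ge\Delta^{\Omega(1/\epsilon)}$ and $W=O(\Delta^4)$. This proves the following theorem.

**Theorem 5.2** *There are constants $c_0,\epsilon_0>0$ such that, for every $\epsilon\le\epsilon_0$ and for arbitrarily large values of $W$, every $(1+\epsilon)$-optimal scheme makes at least $W^{c_0/\epsilon}$ expected oracle calls at some information set of some instance. This holds with one period, two echelons, no capacities, demand in $\{0,1\}$ and $\rho\le2$.*

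In particular, there is no fully polynomial scheme in this oracle model. The instances above would have cost 0 if information were shared, so their difficulty comes entirely from private information.

We can also apply Lemma 5.1 to the scheme of Theorem 4.6.

**Corollary 5.3** *The matching number of an $m$-vertex bipartite graph of maximum degree $\Delta\ge2$ can be estimated within $\epsilon m$, with probability at least $2/3$, using $(\Delta/\epsilon)^{O(1/\epsilon)}$ adjacency-list queries.*

For $\Delta\ge1/\epsilon$, this matches the exponent in the lower bound of [3] up to a constant factor.

## 6 Conclusions

Cost balancing can be made nearly optimal in capacitated assembly systems of any depth, without a common forecast. For the model of Section 2 with $\rho\le2$, small $\epsilon$ and large $W$, the worst-case number of oracle calls per decision is $W^{\Theta(1/\epsilon)}$.

The result has limitations. The constants in the exponent are large, so the policy settles a question of complexity and is not practical as stated. The running time is polynomial in the cost ratios, and not in their logarithms. Each manager also needs an oracle for the other managers' information, which amounts to a common probabilistic model of the system.

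We do not know whether the exponent must grow with $\rho$. It would also be interesting to treat private information in distribution networks, in systems with fixed ordering costs, and in systems that violate Assumption 2.1, where a shipment can carry a signal.
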